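# Cournot Tâtonnement in Interference Relay Channels: Chaotic Two-Band Examples and Undecidability of Equilibrium Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider two selfish transmitters that share a relay and several frequency bands, and that take turns in playing a best response. Belmega, Djeumou and Lasaulce showed that, with two bands and a fixed-gain amplify-and-forward relay, this Cournot tâtonnement converges to a Nash equilibrium that can be predicted from the initial state. We show that neither assumption can be dropped. First, we keep two bands and let the relay use decode-and-forward (with zero cooperation degrees), estimate-and-forward, or full-power amplify-and-forward. In each case there is an open set of channels on which the equilibrium is unique, the tâtonnement has cycles of every period, and only countably many full-power initial allocations lead to convergence. Second, we keep the gain fixed and allow many bands. The tâtonnement is then two-user iterative water-filling under total power constraints alone. We prove that, in exact arithmetic, it can simulate any Turing machine. For one fixed channel with rational parameters, no algorithm decides whether it converges from a given allocation, or which equilibrium it reaches.

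## I. Introduction

A relay can extend the range or raise the rate of two interfering links without any coordination between their transmitters. If several bands are available, each transmitter then adapts its power allocation (PA) to the relay and to the other transmitter. The designer of such a network needs to know whether this adaptation settles, and where.

The question was raised in [1] for the multi-band interference relay channel (IRC). That paper gives existence results for the Nash equilibrium (NE) under the decode-and-forward (DF), estimate-and-forward (EF) and amplify-and-forward (AF) protocols. For two bands and a fixed AF gain, it also shows that alternating best responses, known as the Cournot tâtonnement, converge to an NE that can be predicted from the initial state. Its simulations use the same procedure for DF, EF and full-power AF, and the general convergence problem is left open.

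In this paper, we examine how far this convergence and prediction result extends. We proceed in two steps.

- With two bands, convergence fails on an open set of channels for each of the three other protocols, and the tâtonnement is chaotic there (Theorem 3.1).
- With a fixed gain and sufficiently many bands, the outcome of the exact tâtonnement from a given initial state is undecidable (Theorem 4.1 and Corollary 4.2). We do not estimate the number of bands required.

The closest works concern iterative water-filling. In [2][3][4], convergence is proved under sufficient conditions, mainly of weak interference. The two-user, two-band case is also studied in [5], and an oscillating example is given in [6]. Chaotic Cournot duopolies go back to [7], and our EF and AF examples are perturbations of the duopoly of Puu [8]. The simulation of Turing machines by planar piecewise affine maps is due to [9][10], and we use this idea. Stability of saturated linear systems is shown to be undecidable in [11]. Replicator dynamics is shown to be Turing complete in [12], and to have noncomputable basin probabilities in [13].

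The constructions in [11][12][13] are free to choose a weight or payoff matrix. In the PA game, different bands interact only through two scalars, the water levels. Moreover, the model of [1] has no spectral masks, so that a band keeps acting on a water level for as long as it is submerged. Our main technical contribution is an exact simulation under these two restrictions.

Sec. II recalls the model. Sec. III treats two bands and Sec. IV treats the fixed-gain relay. Sec. V concludes, and the longer proofs are given in the appendices.

## II. System Model

Sources $\mathcal S_1,\mathcal S_2$ communicate with destinations $\mathcal D_1,\mathcal D_2$ over $Q$ bands. In band $q$ they use powers $x_q,y_q\ge0$, with $\sum_qx_q\le P_1$ and $\sum_qy_q\le P_2$.

We omit the band index when no confusion arises. The gains from $\mathcal S_i$ to $\mathcal D_j$, from $\mathcal S_i$ to the relay and from the relay to $\mathcal D_j$ are $h_{ij}$, $h_{ir}$ and $h_{rj}$. The noise levels are $N_1,N_2,N_r$. The relay has power $P_r$ in the band. Under DF and EF it devotes a fixed fraction $\nu$ of this power to user 1.

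The utility of a user is the sum over the bands of $\log_2(1+\mathrm{SINR})$, with the ratios of [1, Sec. IV]. Put
$$A=|h_{1r}|^2x+|h_{2r}|^2y+N_r,\qquad \tilde N=|h_{r1}|^2(1-\nu)P_r+N_1 .$$
For DF we take zero cooperation degrees, as in the equilibrium simulations of [1]. This gives
$$\mathrm{SINR}_1=\min\left\{\frac{|h_{1r}|^2x}{|h_{2r}|^2y+N_r},\ \frac{|h_{11}|^2x+|h_{r1}|^2\nu P_r}{|h_{21}|^2y+\tilde N}\right\}.\tag{1}$$
For EF,
$$\mathrm{SINR}_1=\frac{(|h_{2r}|^2y+N_r+N_{wz})|h_{11}|^2x+(|h_{21}|^2y+\tilde N)|h_{1r}|^2x}{(N_r+N_{wz})(|h_{21}|^2y+\tilde N)+|h_{2r}|^2y\tilde N},\tag{2}$$
where
$$N_{wz}=\frac{(|h_{11}|^2x+|h_{21}|^2y+\tilde N)A-|h_{11}h_{1r}^*x+h_{21}h_{2r}^*y|^2}{|h_{r1}|^2\nu P_r}.$$
For AF,
$$\mathrm{SINR}_1=\frac{|a_rh_{1r}h_{r1}+h_{11}|^2x}{|a_rh_{2r}h_{r1}+h_{21}|^2y+a_r^2|h_{r1}|^2N_r+N_1},\tag{3}$$
where either $a_r=\sqrt{P_r/A}$ (*full power*) or $a_r$ is a constant (*fixed gain*). The formulas for user 2 are symmetric.

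The tâtonnement alternates best responses (BR):
$$y(t)=\mathrm{BR}_2(x(t)),\qquad x(t+1)=\mathrm{BR}_1(y(t)).\tag{4}$$

**Notational conventions**

We write $[z]_+=\max\{z,0\}$, and $f^t$ for the $t$-th iterate of a map $f$. All equilibria are pure.

## III. The Tâtonnement in Two-Band IRCs

In the games of this section, best responses are unique and use the whole budget. We can therefore describe an allocation by the power, $x$ or $y$, placed in band 1. The tâtonnement iterates the map $f=\mathrm{BR}_1\circ\mathrm{BR}_2$ of $[0,P_1]$, whose fixed points correspond to the NE.

*Theorem 3.1:* [Chaos with two bands] *Let $Q=2$, and let the protocol be DF with zero cooperation degrees, EF, or full-power AF. For suitable powers, noise levels and $\nu$, there is a nonempty open set of channel gains on which:*

1) *the game has exactly one NE;*
2) *the tâtonnement converges from only countably many $x(0)\in[0,P_1]$;*
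3) *$f$ has periodic points of every least period and is chaotic in the sense of Li and Yorke;*
4) *for DF, $\liminf_t \frac1t\log|(f^t)'(x)|>0$ for all but countably many $x$.*

*This set contains channels whose gains are all positive reals, and channels with $h_{12}=h_{21}=0$ in both bands.*

We use two facts. First, Li and Yorke [14] proved the following. If a continuous map of an interval into itself has a point $a$ with
$$f^3(a)<a<f(a)<f^2(a),\tag{5}$$
then it has points of every least period. It also has an uncountable set in which any two distinct points satisfy $0=\liminf|f^t(x)-f^t(x')|<\limsup|f^t(x)-f^t(x')|$.

Second, an orbit can converge to a fixed point with $|f'|>1$ only by landing on it. If this is the only fixed point and $f$ is finite-to-one, then 2) follows.

In both examples below, the gains are nonnegative reals and unspecified gains are zero. The last sentence of the theorem then follows from openness.

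### A. Proof for the DF protocol

Take $P_1=289$, $P_2=147$, $N_1=N_2=P_r=1$ and $\nu=72/73$.

- In band 1, let $N_r=2$, $|h_{1r}|^2=|h_{2r}|^2=|h_{22}|^2=1$ and $|h_{r1}|^2=73$.
- In band 2, let $N_r=1$, $|h_{1r}|^2=2$, $|h_{2r}|^2=4$, $|h_{11}|^2=1/295$ and $|h_{22}|^2=1/147$.

In band 2, the destination term of (1) is strictly the smaller one for any user with positive power, since $2/589>1/295$ and $4/579>1/147$. In band 1 the two ratios are $\min\{x/(2+y),36\}$ and $y/(2+x)$. Hence
$$\mathrm{BR}_2(x)=146-\frac x2,\qquad \mathrm{BR}_1(y)=\min\left\{291-\frac y2,\ 72+36y\right\}.$$
Both responses are always interior, and
$$f(x)=\min\left\{218+\frac x4,\ 5328-18x\right\}.\tag{6}$$

The two branches meet at $x=280$. The function $f(x)-x$ is strictly decreasing, and its zero $5328/19$ lies on the steep branch. The orbit $248\to280\to288\to144$ satisfies (5). This proves 1)–3).

After two rounds every orbit lies in $[144,288]$. Since $144\to254\to281.5>280$, it then never has three consecutive points on the shallow branch. Outside the countably many preimages of the break point, the limit inferior in 4) is thus at least $\frac13\log(18/16)$.

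Now perturb the gains slightly. Each utility remains concave in the user's own power, and strictly increasing in its band-2 power. The BR of user 2 is still the stationary point of the same smooth branch.

For user 1, the two terms of (1) in band 1 are equal at a power that is $C^1$-close to $72+36y$. Beyond this power its utility decreases, because its marginal rate in band 1 is close to zero. Its BR is therefore the smaller of this power and the perturbed stationary point.

So $f$ is the minimum of two functions that are $C^1$-close to those in (6). The conclusions above rest on strict inequalities, and they persist. ∎

### B. Proof for the EF and full-power AF protocols

Take $\nu=1/2$ and $N_1=N_2=P_r=1$. In band 1 let $h_{1r}=h_{2r}=1$. Without direct links, both (2) and (3) reduce to
$$\mathrm{SINR}_1=\frac{g_1x}{g_1(y+N_r)+x+y+N_r},$$
with $g_1=|h_{r1}|^2\nu P_r/\tilde N$ for EF and $g_1=|h_{r1}|^2P_r/N_1$ for AF. For $v>0$ and small $\delta>0$, choose $h_{r1},h_{r2}$ so that $g_1=\delta v$ and $g_2=\delta$.

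In band 2 let $h_{r1}=h_{r2}=1$, and choose $h_{11},h_{22}$ so that each SINR is $\delta$ times the user's own power. Take $P_1=1-2N_r$ and $P_2=1$.

As $\delta\to0$, the utilities multiplied by $\ln2/\delta$ converge in $C^2$, up to additive constants, to
$$\frac{vx}{x+y+N_r}-x,\qquad \frac{y}{x+y+N_r}-y.\tag{7}$$
For $N_r=0$ this is the duopoly of [8]. For $N_r>0$ each function has a negative second derivative in the user's own variable, and the stationary points are
$$\mathrm{BR}_1(y)=\sqrt{v(y+N_r)}-y-N_r,\qquad \mathrm{BR}_2(x)=\sqrt{x+N_r}-x-N_r .$$

Take $v$ slightly below $25/4$, and then $N_r>0$ small. The map $\mathrm{BR}_2$ sends $[0,P_1]$ into $(0,1/4]$. The map $\mathrm{BR}_1$ sends $(0,1/4]$ into $(0,P_1)$, because $\sqrt v/2-1/4<1$. Thus no constraint is active in the definition of $f$.

At a fixed point, $S=x+y+N_r$ satisfies $v(y+N_r)=S^2=x+N_r$, and so $(1+1/v)S^2=S+N_r$. This equation has one positive root, so the fixed point is unique. Its slope is
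$$\left(\frac v{2S}-1\right)\left(\frac1{2S}-1\right),$$
which tends to $-441/400$ as $(v,N_r)\to(25/4,0)$.

At these limit values, $f(0)=f(1)=0$ and $f(1/4)=1$. A point $a\in(0,1/4)$ with $f(a)=1/4$ then satisfies (5). By continuity it also does so for our $v$ and $N_r$.

Finally, fix a small $\delta$ and perturb the gains slightly. The band-2 rates remain strictly increasing. The scaled utilities are real analytic in $(x,y)$ and $C^2$-close to (7). By the implicit function theorem, $f$ is analytic and $C^1$-close to the map just studied. It therefore satisfies (5) and has a unique fixed point, of slope less than $-1$. Being analytic and nonconstant, it is finite-to-one. ∎

## IV. The Tâtonnement in Multi-Band IRCs with a Fixed Gain

With a fixed gain, the two ratios in band $q$ take the form
$$\frac{x_q}{n_q+a_qy_q},\qquad \frac{y_q}{m_q+b_qx_q}.\tag{8}$$
We call $n_q,m_q>0$ the *floors* and $a_q,b_q\ge0$ the *couplings*.

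All such values occur, even with $h_{12}=h_{21}=0$. Indeed, take $a_r=h_{r1}=h_{r2}=1$, $h_{1r}=\sqrt b$, $h_{2r}=\sqrt a$, $h_{ii}=1-h_{ir}$, $N_r<\min\{n,m\}$, $N_1=n-N_r$, $N_2=m-N_r$ and $P_r$ large. We call a game *rational* if its floors, couplings and budgets are rational.

The tâtonnement (4) becomes
$$y_q(t)=[\lambda_t-m_q-b_qx_q(t)]_+,\qquad x_q(t+1)=[\mu_{t+1}-n_q-a_qy_q(t)]_+,\tag{9}$$
where the water levels $\lambda_t,\mu_{t+1}$ are the unique numbers that exhaust the budgets. Adding a constant to all the floors of one user does not change the allocations. We therefore allow negative floors in the constructions, and shift them at the end.

### A. Undecidability of the outcome

*Theorem 4.1:* [Simulation of Turing machines] *Let $\mathcal M$ be a deterministic Turing machine and let $\delta>0$. There are a rational game (8), two distinct equilibria $E_0,E_1$, and a polynomial-time map from input words $\omega$ to rational allocations $x^\omega$, such that the tâtonnement started at $x^\omega$:*

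1) *reaches $E_0$ in finitely many rounds if $\mathcal M$ rejects $\omega$;*
2) *reaches $E_1$ in finitely many rounds if $\mathcal M$ accepts $\omega$;*
3) *does not converge if $\mathcal M$ does not halt on $\omega$.*

*Each $E_k$ is reached in one round from all nearby allocations. The rate of user 1 is less than $\delta$ at $E_0$ and more than $1/\delta$ at $E_1$.*

The proof is given in Appendices A and B. Note that if $\mathcal M$ always halts, all these orbits converge. Predicting their limit is then as hard as the decidable problem that $\mathcal M$ solves.

*Corollary 4.2:* [Undecidability] *There is one rational game for which, given a rational initial allocation:*

1) *it is undecidable whether the tâtonnement converges;*
2) *no algorithm that always halts can name the limit correctly whenever this limit is $E_0$ or $E_1$;*
3) *no computable function bounds the number of rounds needed to reach $\{E_0,E_1\}$ when it is reached.*

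*Moreover, for some fixed $Q$, couplings and budgets, it is undecidable, given rational floors, whether the tâtonnement converges when $\mathcal S_2$ starts from the uniform allocation.*

This is proved in Appendix C.

### B. An oscillator

The machine is driven by a clock, which we now build. Fix integers $K\ge4$ and $N\ge1$, and numbers $p\in(0,1)$ and $\alpha>0$. Put $\chi=1/(K-1)$. The *base bands* are of four types.

| Type | Copies | $a_q$ | $b_q$ |
|---|---|---|---|
| U | $N$ | $0$ | $Kp$ |
| V | $N$ | $\alpha$ | $0$ |
| W | $N$ | $1$ | $1+\chi=K\chi$ |
| F | $(K-3)N$ | $0$ | $0$ |

Given positive reference powers $\bar x$ and $\bar y_q$, set $m_q=-\bar y_q-b_q\bar x$. Set $n_q=-\bar x-a_q\bar y_q$ for types U, V, W, and $n_q=2$ for type F.

The game may also contain *extra bands*. The budgets are $P_1=3N\bar x$ and $P_2=\sum_q\bar y_q+P_{\rm ex}$. At round $t$, let $X_t$ and $P_{\rm ex}+Y_t$ be the total powers of $\mathcal S_1$ and $\mathcal S_2$ in the extra bands.

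*Lemma 4.3:* [Level equations] *Suppose that $x(t)$ equals $\bar x+\mu_t$ on the U bands and $\bar x+\xi_t$ on the W bands. Put $s_t=(\xi_t-p\mu_t)/(1-p)$. Suppose that $y(t)$ uses all base bands, and that $x(t+1)$ uses all base bands except those of type F. Then $x(t+1)$ has the same form, and*
$$\begin{aligned}\lambda_t&=\hat p\,(\mu_t+rs_t)-\frac{Y_t}{KN},\\ \mu_{t+1}&=\rho\mu_t-\eta s_t-\frac{X_{t+1}}{3N}-\frac{(1+\alpha)Y_t}{3KN},\\ s_{t+1}&=s_t+\mu_{t+1}+\frac{Y_t}{(1-p)KN},\end{aligned}\tag{10}$$
*where*
$$\hat p=p(1+\chi),\quad r=\frac{\chi(1-p)}{\hat p},\quad \rho=\frac{\hat p\alpha}3,\quad \eta=\frac{(1-p)(1-\alpha\chi)}3.\tag{11}$$

*Proof:* The two budget equations are
$$KN(\lambda_t-p\mu_t-\chi\xi_t)+Y_t=0,\qquad N\big(3\mu_{t+1}-(1+\alpha)\lambda_t+(1+\chi)\xi_t\big)+X_{t+1}=0 .$$
On a W band, (9) gives $\xi_{t+1}=\mu_{t+1}-\lambda_t+(1+\chi)\xi_t$. Substituting $\xi=p\mu+(1-p)s$ yields (10). ∎

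For example, take $N=1$, $K=4$, $p=9/10$, $\alpha=5/2$, $P_{\rm ex}=0$ and no extra band. Then $\rho=1$ and $\eta=1/180$, so (10) is conjugate to a rotation around the NE $\mu=s=0$. Four bands are thus enough for convergence to fail.

To compute, we take $N$ large and add a fixed number of extra bands. The tape is stored in a deviation of order $1/N$ from an oscillation of period 12. Most extra bands are *gates*, whose two floors are reached by the rising levels in the same round. In that round $\mathcal S_2$ puts a small power in the gate, which depends on the tape. This power displaces $\mathcal S_1$ once, after which $\mathcal S_1$ evicts $\mathcal S_2$. Two further bands, the *traps*, absorb all the power of $\mathcal S_1$ when the machine halts.

## V. Conclusion

Among the four protocols considered, fixed-gain AF is the only one for which the two-band tâtonnement always converges. For the other three, uniqueness of the NE does not prevent chaos, and the failure survives small changes of the channel. With a fixed gain, four bands allow permanent oscillations, and a large fixed number of bands makes the outcome undecidable.

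This last result is a worst-case statement. It uses exact arithmetic and strong, finely tuned couplings, and it concerns a given initial state rather than convergence from all initial states. It would be interesting to know whether the fixed-gain tâtonnement always converges with three bands, and how many bands undecidability requires.

## Appendix A
### Planar lemmas for Theorem 4.1

Let $\varepsilon=2-\sqrt3$ and write $z=(u,w)$. We consider the controlled system
$$z_{t+1}=Mz_t+e\,h_t,\qquad M=\begin{pmatrix}1&-\varepsilon\\1&1-\varepsilon\end{pmatrix},\quad e=\begin{pmatrix}1\\1\end{pmatrix}.\tag{12}$$
Equivalently, $u_{t+1}=u_t-\varepsilon w_t+h_t$ and $w_{t+1}=w_t+u_{t+1}$. The eigenvalues of $M$ are $\exp(\pm\mathrm i\pi/6)$, so $M^{12}=I$. Direct computation gives $M^3(1,0)=(\varepsilon,\varepsilon+\sqrt3)$.

*Lemma A.1:* [Encoding, after [9][10]] *The configurations of $\mathcal M$ have polynomial-time computable codes $Z\in\mathbb Q^2$, which lie in finitely many compact parallelograms $\mathcal C^i$ called cells. Each cell is running, rejecting or accepting, according to the state. There are rational affine maps $G_i$ such that:*

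a) *on a running cell, $G_i$ sends a code to the code of the next configuration;*

b) *the first coordinates of the cells lie in intervals of length $1/8$, at mutual distances at least $7/8$;*

c) *the linear part of $G_i$ sends $(1,0)$ to $(\beta_i,0)$, with $\beta_i>0$;*

d) *for some $\vartheta_0<\vartheta_1$, the first coordinate of $M^3G_iZ$, $Z\in\mathcal C^i$, is below $\vartheta_0$ for running cells, strictly between $\vartheta_0$ and $\vartheta_1$ for rejecting cells, and above $\vartheta_1$ for accepting cells.*

*Proof:* We may assume that there is one two-way tape, that the head moves at every step, and that the alphabet is $\{0,\dots,g-1\}$ with blank $0$. Let $B=8g^2$. For state number $k$ and tape $(\gamma_j)$ with the head at $0$, put
$$R=\sum_{j\ge0}\gamma_jB^{-j},\qquad L=\sum_{j\ge0}\gamma_{-1-j}B^{-j},\qquad Z=(g^2k+gR+L,\ L).$$
The cell of $(k,\gamma_0,\gamma_{-1})$ is defined by $R-\gamma_0,\ L-\gamma_{-1}\in[0,\frac{g-1}{B-1}]$. The integers $g^2k+g\gamma_0+\gamma_{-1}$ are distinct and $\frac{g^2-1}{B-1}<\frac18$, which gives b).

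Writing $\gamma'$ and moving right or left sends $(R,L)$ to
$$\big(B(R-\gamma_0),\ \gamma'+L/B\big)\quad\text{or}\quad\big(\gamma_{-1}+(R-\gamma_0+\gamma')/B,\ B(L-\gamma_{-1})\big).$$
This gives a) and c), with $\beta_i=B^{\pm1}$.

On rejecting and accepting cells, let $G_i$ be the translation by $(\Lambda_0,0)$ and $(\Lambda_1,0)$ respectively. It raises the first coordinate of $M^3Z$ by $\varepsilon\Lambda_0$ or $\varepsilon\Lambda_1$. Choosing large integers $\vartheta_0,\Lambda_0,\vartheta_1,\Lambda_1$, in this order, gives d). ∎

*Lemma A.2:* [Steering] *For each cell $i$ and $t\in\{0,1,2\}$ there is an affine function $h^i_t(u,w)$, with $w$-coefficient $J^i_t>0$, such that the solution of (12) with $h_t=h_t^i(z_t)$ has the following properties.*

a) *$z_1$ and $z_2$ are invertible affine functions of $z_0$, and $z_3=M^3G_iz_0$.*

b) *Let $\mathcal C^i_t$ be the image of $\mathcal C^i$ at time $t$, and let $\Theta_t=\max_iJ^i_t/\min_iJ^i_t$. For each $t\le2$, the first coordinates of the sets $\mathcal C^i_t$ lie in intervals of a common length $D_t>0$, at mutual distances at least $7D_t\Theta_t$.*

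*Proof:* The target $z_3$ prescribes $u_3$ and $w_2=w_3-u_3$. Write their linear parts as $w_2=c_1u_0+c_2w_0$ and $u_3=c_3u_0+c_4w_0$. Here $c_1=\sqrt3\beta_i$ and $c_3=\varepsilon\beta_i$ are positive. With constants $j$ and $d$ common to all cells, define
$$u_1=-u_0+jw_0+i\,d,\qquad w_1=w_0+u_1,\qquad u_2=w_2-w_1 .$$
The determinants of $(u_1,w_1)$ and $(u_2,w_2)$ with respect to $z_0$ are $-1$ and $c_2+c_1(1+j)$. For large $j$, each $u_{t+1}$ is therefore an affine function of $(u_t,w_t)$, and this defines $h_t^i$.

By Cramer's rule, the coefficients of $w_t$ in $u_{t+1}$ for $t=0,1,2$ are
$$j,\qquad c_1j+c_2-1,\qquad \frac{c_3(1+j-c_2)+(1+c_1)c_4}{c_2+c_1(1+j)} .$$
They equal $J_t^i-\varepsilon$, and all are positive for large $j$. Fix such a $j$.

For $t=0$ we have $\Theta_0=1$, and b) is Lemma A.1 b). For $t=1,2$, the constant $d$ translates the $i$-th interval by $\pm i\,d$, and changes neither its length nor $J_t^i$. So b) holds for large $d$. ∎

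A *hat* with center $c$ and width $\ell$ is the function $\varphi(u,w)=[\ell+rw-|u-c|]_+$.

*Lemma A.3:* [Hats] *For all sufficiently small $r>0$ and each $t\in\{0,1,2\}$, there are a constant $H_t$ and, for each cell $i$, three hats with weights $\kappa>0$, such that:*

a) *on $\mathcal C_t^i$, the three hats are positive and agree with three linearly independent affine functions, and $\sum\kappa\varphi=h_t^i+H_t$;*

b) *on $\mathcal C_t^{i'}$ with $i'\ne i$, they satisfy $\ell+rw-|u-c|<0$;*

c) *on every $\mathcal C_t^{i'}$, including $i'=i$, they satisfy $u\ne c$.*

*Proof:* Drop the index $t$. Take $r$ so small that $|rw|<D/2$ on all the sets $\mathcal C^i_t$. Let $u^i$ be the midpoint of the $i$-th interval and put $\tilde u=u-u^i$. Choose $(c,\ell)$ equal to $(u^i+D,2D)$, $(u^i-D,2D)$ and $(u^i+D,D+4D\Theta)$.

On $\mathcal C_t^i$ we have $|\tilde u|\le D/2$, and the hats are the positive, independent functions
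$$D+rw+\tilde u,\qquad D+rw-\tilde u,\qquad 4D\Theta+rw+\tilde u .$$
On the other sets, $|u-c|\ge6D\Theta>\ell+rw$. This proves b) and c).

Let $J_{\max}=\max_iJ^i$ and $H=2DJ_{\max}/r$, and solve $\sum\kappa\varphi=h^i+H$ for the weights. As $r\to0$,
$$\frac r{J^i}(\kappa_1,\kappa_2,\kappa_3)\to\Big(\frac12-\psi,\ \frac12,\ \psi\Big),\qquad \psi=\frac{2J_{\max}/J^i-1}{4\Theta-1}\in\Big(0,\frac12\Big).$$
The weights are therefore positive for small $r$. ∎

## Appendix B
### Proof of Theorem 4.1 (simulation of Turing machines)

**Reference orbit and constants**

Let $(\mu_t^*,s_t^*)$ be the orbit of $M$ with
$$\mu_t^*=\cos\Big(\frac{\pi(t-3)}6-\frac1{10}\Big),\qquad s_t^*=\frac{\mu_t^*-\mu^*_{t+1}}{\varepsilon}.$$
The twelve values of $\mu^*$ are distinct. They increase from $t=-1$ to $t=3$, where the maximum is attained.

For $\chi=0$, the map $(p,\alpha)\mapsto(\rho,\eta)$ of (11) takes the value $(1,\varepsilon)$ at $p=1-3\varepsilon>0$, $\alpha=3/p$, with a nonsingular Jacobian. For every large $K$, the same holds at a nearby point, which we again call $(p,\alpha)$. The corresponding $r$ is positive and tends to $0$ as $K\to\infty$.

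Put $\lambda_t^*=\hat p(\mu_t^*+rs_t^*)$. Fix $K$ so large that Lemma A.3 applies and
$$\frac12<\frac{\lambda_t^*-\lambda_\tau^*}{\hat p\,(\mu_t^*-\mu_\tau^*)}<\frac32\qquad(t\not\equiv\tau \bmod 12).\tag{13}$$
Then fix $\sigma>0$ so small that every hat of round $\tau\in\{0,1,2\}$ satisfies
$$3\sigma\kappa\varphi\le\tfrac15(\mu^*_{\tau+1}-\mu^*_\tau)\quad\text{on all the sets }\mathcal C_\tau^i.\tag{14}$$

**Removal of the drift**

The extra bands will act on the levels throughout the period. We cancel this effect by detuning the oscillator. Let $n_c$ be the number of cells. Put $H_t=0$ for $3\le t\le11$, extend $H$ with period 12, and define
$$X_t^*=3n_c\sum_{\tau=0}^2[\mu_t^*-\mu_\tau^*]_+,$$
$$d_t=e\Big(\sigma H_t-\frac{X^*_{t+1}}3-\frac{2(1+\alpha)\lambda_t^*}{3K}\Big)+\Big(0,\ \frac{2\lambda_t^*}{(1-p)K}\Big).$$
We claim that, for some $(\rho_1,\eta_1)$, the recursion
$$\zeta_{t+1}=M\zeta_t+e\,g_t+d_t,\qquad g_t=\rho_1\mu_t^*-\eta_1s_t^*,\tag{15}$$
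has a 12-periodic solution.

Since $M^{12}=I$, it suffices to show that the linear map $(\rho_1,\eta_1)\mapsto\sum_{t=0}^{11}M^{11-t}e\,g_t$ is invertible. If $(\rho_1,\eta_1)\neq0$, then $g$ is a nonzero real sinusoid of frequency $\pi/6$. Apply to the sum a left eigenvector $l$ of $M$ for $\exp(\mathrm i\pi/6)$. The result is $(l\cdot e)\sum_t\exp(\mathrm i\pi(11-t)/6)\,g_t$, and both factors are nonzero. This proves the claim. Fix $\rho_1,\eta_1$ and a periodic solution $\zeta$.

From now on $N\to\infty$. In the base bands we use rational parameters $(p_N,\alpha_N)\to(p,\alpha)$ for which
$$\rho=1+\frac{\rho_1+o(1)}N,\qquad \eta=\varepsilon+\frac{\eta_1+o(1)}N .$$
They exist because the Jacobian is nonsingular. Equations (10) are understood with these parameters. Elsewhere, $\hat p$ and $r$ keep their limit values. Define $z_t=(u_t,w_t)$ by
$$(\mu_t,s_t)=(\mu_t^*,s_t^*)+\frac{\zeta_t+\sigma z_t}N.\tag{16}$$
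Let $\mu_t^0$ and $\lambda_t^0$ be the values given by (16) and the first line of (10) when $z_t=0$ and $Y_t=2\lambda_t^*$.

**Extra bands and initial allocations**

For each hat $(c,\ell,\kappa)$ of round $\tau$ and cell $i$, we add a gate with rational parameters
$$n=\mu_\tau^0+\frac{\sigma c+o(1)}N,\qquad m=\lambda_\tau^0+\frac{\sigma\hat p(c-\ell)+o(1)}N,\qquad b=2\hat p+o(1).$$
Its coupling $a$ will be rational and will satisfy
$$a/N\to3\kappa/\hat p.\tag{17}$$
For gates of round $0$ and gates of halting cells, fix any such values now. The other couplings are tuned below.

We also add two traps $k=0,1$, with
$$a_k=(k+1)N^{-2},\qquad n_k=\theta_k-a_kT,\qquad m_k=-T,\qquad b_k=b_{\rm tr},$$
where $\theta_k=\mu_3^0+(\sigma\vartheta_k+o(1))/N$ is rational. Put $P_{\rm ex}=2T$. The rational numbers $T$ and $b_{\rm tr}$ are chosen last.

Choose rational affine maps $\Psi_N:Z\mapsto(\mu_{-1},s_{-1})$ that converge, in the coordinates (16), to $z_{-1}=M^{-1}Z$. Let $x[Z]$ be the allocation that puts $\bar x+\mu_{-1}$, $\bar x-\mu_{-1}-\xi_{-1}$ and $\bar x+\xi_{-1}$ on the U, V and W bands respectively, and nothing elsewhere.

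**Formal orbits**

For each cell $i$, we define a *formal orbit* from $x(-1)=x[Z]$. In (9) we replace each bracket either by its argument (the user is *active*) or by zero, and we solve the budget equations for the levels. The rules are as follows.

- In the base bands, the users are active as in Lemma 4.3.
- In a gate of round $\tau$, $\mathcal S_1$ is active at $t\ne\tau$ if and only if $\mu_t^*>\mu_\tau^*$. It is active at $t=\tau$ if and only if $u>c$ on $\mathcal C_\tau^i$.
- In such a gate, $\mathcal S_2$ is active if and only if $t=\tau$ and the gate belongs to cell $i$.
- In the traps, $\mathcal S_2$ is always active. $\mathcal S_1$ is active only at $t=3$: in trap 0 for a rejecting cell, and in both traps for an accepting cell.

The formal orbit stops at $x(11)$ for a running cell, and at $x(3)$ for a halting cell. It satisfies (10), and its levels do not depend on $\bar x$, $\bar y_q$, $T$ or $b_{\rm tr}$.

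The gate couplings $a$ affect these levels only through the sums $\Omega_\tau=\sum a\,y(\tau)$, taken over the three gates of round $\tau$ and cell $i$. For the moment we treat $\Omega_0,\Omega_1,\Omega_2$ as free variables, and put $\Omega_t=0$ for other $t$. The levels, the $s_t$ and the gate powers of $\mathcal S_2$ are then rational affine functions of $(Z,\Omega)$. The estimates below refer to their coefficients.

The number of extra bands does not depend on $N$. Hence the unknown level enters the right side of its equation in (10) with a coefficient $O(1/N)$. By induction on $t$, the levels are within $O(1/N)$ of $\mu_t^*$ and $\lambda_t^*$, and
$$Y_t=2\lambda_t^*+O(1/N),\qquad X_{t+1}=X_{t+1}^*-\Omega_t+O(1/N).$$
Insert this and (16) in (10), and subtract (15). We obtain
$$z_{t+1}=Mz_t+e\Big(\frac{\Omega_t}{3\sigma}-H_t\Big)+o(1),\qquad z_0=Z+o(1).\tag{18}$$
We also have $\lambda_t=\lambda_t^0+(\sigma\hat p(u_t+rw_t)+o(1))/N$.

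Consider a gate of round $\tau$ at time $\tau$. The arguments of the brackets of $\mathcal S_1$ and $\mathcal S_2$, multiplied by $N$, are respectively
$$\sigma(u_\tau-c)+o(1),\qquad \sigma\hat p\,(\ell+rw_\tau-|u_\tau-c|)+o(1).\tag{19}$$
Here $|u_\tau-c|$ stands for its affine branch on $\mathcal C_\tau^i$.

Thus, whenever (17) holds, Lemma A.3 gives $\Omega_\tau=3\sigma(h_\tau^i(z_\tau)+H_\tau)+o(1)$. Equation (18) then tends to the system of Lemma A.2. In particular, $z_3\to M^3G_iZ$. For a running cell, $z_{11}\to M^{11}G_iZ=M^{-1}G_iZ$.

**Exact tuning**

Let $i$ be a running cell. The function $\Omega_0(Z)$ is already fixed. We impose
$$(\mu_{11},s_{11})=\Psi_N(G_iZ).\tag{20}$$
This is a rational linear system for $(\Omega_1,\Omega_2)$. In the coordinates (16), its matrix tends to $(M^9e,\ M^8e)/(3\sigma)$, which is invertible because $M$ has no real eigenvector.

For large $N$, the system therefore has a unique solution, and this solution is a rational affine function of $Z$. By uniqueness in the limit system, $\Omega_\tau$ tends to $3\sigma(h_\tau^i(z_\tau)+H_\tau)$, with $z_\tau$ as in Lemma A.2.

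For $\tau=1,2$, the three gate powers $Ny(\tau)$ are now rational affine functions of $Z$. By (19) they tend to the three functions $\sigma\hat p\,\varphi(z_\tau)$. By Lemmas A.2 a) and A.3 a), these limits form a basis of the affine functions of $Z$. Hence there are unique rational couplings with $\sum a\,y(\tau)=\Omega_\tau$ identically. They satisfy (17), and so they are positive.

These couplings do not affect the formal orbit of any other cell, in which $\mathcal S_2$ never uses these gates. All running cells can therefore be tuned simultaneously.

**The formal orbits are true orbits**

We check that, for $Z\in\mathcal C^i$ and large $N$, every bracket has the prescribed sign. The limits below are uniform on the compact cells.

i) For a gate of round $\tau$ at $t=\tau$, the signs are correct by (19) and Lemma A.3.

ii) At $t\ne\tau$, put $\Delta=\mu_t^*-\mu_\tau^*\ne0$. The argument of $\mathcal S_1$ tends to $\Delta$, except possibly at $t=\tau+1$. There its limit is at least $4\Delta/5>0$, by (14). If $\Delta<0$, the argument of $\mathcal S_2$ tends to $\lambda_t^*-\lambda_\tau^*$, which is negative by (13). If $\Delta>0$, its limit is at most $\hat p\Delta(\frac32-\frac85)<0$.

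iii) In trap $k$, the argument of $\mathcal S_1$ is $\mu_t-\theta_k-a_k\lambda_{t-1}$. For $t\neq3$ it tends to $\mu_t^*-\mu_3^*<0$. For $t=3$, its product with $N$ is $\sigma(u_3-\vartheta_k)+o(1)$, which has the prescribed sign by Lemma A.1 d).

iv) In the F bands, $\mathcal S_1$ is inactive because $\mu_t<2$. All remaining arguments differ from $\bar x$, $\bar y_q$ or $T$ by bounded amounts. They are positive if $\bar x$ is a large integer and $\bar y_q,T\ge\bar x$.

Fix $N$ large enough for all this to hold. By uniqueness of the water levels, the formal orbits are orbits of (9).

At $t=11$, $\mathcal S_1$ uses no extra band. So (20) shows that twelve rounds send $x[Z]$ exactly to $x[G_iZ]$ on every running cell. On halting cells, the active traps receive at $t=3$ a power at least some $x_{\min}>0$, which does not depend on $\bar y_q$, $T$ or $b_{\rm tr}$.

**Absorption**

Let $\Gamma_0>0$ exceed $b_q\bar x$ for all base bands and $|m|$ for all gates. In reply to any $x$, the level of $\mathcal S_2$ is at least $-\Gamma_0$. Otherwise the gates would be empty, each base band would receive less than $\bar y_q$ and each trap less than $T$, and the budget would not be used.

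Hence $y_q\ge\bar y_q-\Gamma_0-b_qP_1$ in the base bands, and $y_k\ge T-\Gamma_0$ in any trap with $x_k=0$. It follows that $n_q+a_qy_q\ge-\Gamma$ in all base bands, all gates, and all traps with $x_k=0$. The constant $\Gamma$ does not depend on $\bar y_q$, $T$ or $b_{\rm tr}$.

Choose $T$ so large that the trap floors satisfy
$$n_0+P_1<-\Gamma,\qquad n_1+P_1<n_0,\tag{21}$$
and then choose $b_{\rm tr}>P_2/x_{\min}$. An F band receives at most $P_2$, so $\lambda\le P_2$. As $T\le P_2$, after doubling $b_{\rm tr}$ the reply of $\mathcal S_2$ leaves empty any trap with $x_k\ge x_{\min}$. By (21) we obtain two implications.

- If trap 1 holds at least $x_{\min}$, the next allocation of $\mathcal S_1$ is concentrated in trap 1.
- If trap 0 holds at least $x_{\min}$ and trap 1 holds nothing, the next allocation is concentrated in trap 0.

In particular, the allocation concentrated in trap $k$, together with the reply to it, is an NE $E_k$. Since (21) is strict and $\mathrm{BR}_2$ is continuous, all nearby allocations reach it in one round.

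**End of the proof**

Let $x^\omega=x[Z]$, where $Z$ is the code of the initial configuration on input $\omega$. Every twelve rounds perform one step of $\mathcal M$. If $\mathcal M$ halts, the corresponding trap absorbs the orbit. Otherwise the power in a U band stays close to $\bar x+\mu_t^*$ forever, and does not converge.

Finally, take $\bar y_q=\bar x$. For large $T$, the floor $n_1$ of trap 1 is the lowest floor of $\mathcal S_1$, and $n_0-n_1$ is arbitrarily large. Shift the floors of $\mathcal S_1$ so that $n_1$ is a small positive rational, and shift those of $\mathcal S_2$ so that they are positive. The rate $\log_2(1+P_1/n_k)$ of user 1 at $E_k$ is then below $\delta$ for $k=0$ and above $1/\delta$ for $k=1$. ∎

## Appendix C
### Proof of Corollary 4.2 (undecidability)

Let $\mathcal M$ run its input, viewed as a program, on itself. It rejects if the output is 0, accepts if the output is 1, and runs forever otherwise. By a theorem of Kleene (see [15]), no decidable set contains all the accepted words and none of the rejected ones. This gives 2).

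An algorithm for 1), or a bound as in 3), would decide whether $\mathcal M$ halts. Running $\mathcal M$ in that case would separate the two sets, which is impossible.

For the last statement, recall that the levels in Appendix B do not depend on the reference powers $\bar y_q\ge\bar x$. Given $\omega$, let $\mu$ and $\xi$ be the deviations of $x^\omega$ on the U and W bands. They are bounded independently of $\omega$. Take
$$\bar y_q=T-\frac{2\mu+\xi}{\alpha_N}\ \text{ on the V bands},\qquad \bar y_q=T-\mu+\xi\ \text{ on the W bands}.$$
Take $\bar y_q=T$ on the other base bands, except for one F band, whose reference power is chosen so that $P_2=QT$. For large $T$, all these values exceed $\bar x$. Only the floors depend on $\omega$.

The uniform allocation is $y_q=T$. Against it, $n_q+a_qy_q$ equals $-\bar x$, $-\bar x+2\mu+\xi$ and $-\bar x+\mu-\xi$ on the U, V and W bands respectively. It exceeds $\mu$ on every other band, because $\mu$ is close to $\mu_{-1}^*$. The reply of $\mathcal S_1$ is therefore $x^\omega$, and the tâtonnement converges if and only if $\mathcal M$ halts on $\omega$. ∎
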